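\documentclass{article}

\usepackage{fullpage}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\mprob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\bf{\LARGE{The computational price of node privacy in block models with many communities: Lower bounds from planted clique}}} \\
\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\vspace*{.2in}
\end{center}

\begin{abstract}
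How large must $\epsilon$ be before a polynomial-time algorithm can estimate the communities of a stochastic block model under node differential privacy? The known lower bounds for consistent or exact recovery are at most logarithmic in the number $n$ of nodes, and involve neither the running time nor the largest expected degree $d$. We prove polynomial lower bounds that involve both. For all $0<\gamma<\alpha\le 1$, we construct block models with polynomially many equal-sized communities and $d\le n^{\alpha}$ in which consistent estimation is possible in polynomial time without privacy, and in quasi-polynomial time with $\epsilon=O(\log n)$ and $\delta=1/n$. Assuming the planted clique conjecture, every polynomial-time $(\epsilon,\delta)$-node-private estimator with $\epsilon\le n^{\alpha-\gamma}$ and $\delta=o(1/\log n)$ misclassifies all but $o(n)$ nodes of these models. The exponent is optimal, since for $d\ge\log n$ any estimator can be privatized efficiently with $\epsilon=O(d\log n)$. More generally, under the same conjecture, the worst-case budget for efficiently matching an estimator that makes at most $M$ mistakes, even after any three nodes are isolated, is $\min\{d,M\}$ up to an arbitrarily small power of $n$. The same tracing argument gives an unconditional bound: with three communities of unequal sizes, consistency can require $\epsilon$ to be almost linear in $d$.
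\end{abstract}


\section{Introduction}

A privacy constraint can make a statistical problem harder in two ways. It may limit the information that any estimator is permitted to use, and minimax lower bounds measure this effect. It may also leave enough information in principle while ruling out every fast way of extracting it. The second effect is well understood for releasing answers to cryptographically designed queries~\cite{DNRRV,Ullman}. Much less is known about it in standard statistical models.

This paper concerns community estimation in the stochastic block model (SBM) under node differential privacy, which protects all the edges at a node simultaneously. Marchis, D'souza, Fl\'{i}dr, and Loh~\cite{MDFL} gave polynomial-time estimators for a fixed number of equal-sized communities. The privacy parameter $\epsilon$ must diverge for consistency, and their estimators require it to grow at least linearly in the expected degree $d$, up to logarithmic factors. Their lower bounds are at most logarithmic in the number $n$ of nodes. They closed with two questions about this gap. Do larger lower bounds hold for \emph{polynomial-time} algorithms? Is there a lower bound that grows with $d$?

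Subsequent work suggested a negative answer to both. In the homogeneous assortative model with few equal-sized communities and sufficient signal, $\epsilon=O(\log n)$ is enough for exact recovery, even in polynomial time~\cite{KZ,MKLZ}. One might expect that, in every block model, a task that can be done efficiently and can be done privately can also be done both ways at once.

We show that this fails by nearly the largest possible margin. The two structural assumptions of~\cite{MDFL} are that the communities are few and that they have equal sizes. Without the first, polynomial-time estimators can need $\epsilon$ almost as large as $d$ although slower estimators need only $O(\log n)$, provided that planted cliques are hard to find. Without the second, \emph{all} estimators can need $\epsilon$ almost as large as $d$.

\subsection{Main contributions}

Our main result, Theorem~\ref{ThmMain}, is a computational lower bound. For $0<\gamma<\alpha\le1$, it gives explicit unweighted SBMs with polynomially many equal-sized communities and $d\le n^\alpha$. A simple polynomial-time estimator is consistent in these models. So is a quasi-polynomial-time private estimator with $\epsilon=O(\log n)$ and $\delta=1/n$. Under the planted clique conjecture, however, a polynomial-time private estimator with $\epsilon\le n^{\alpha-\gamma}$ and $\delta=o(1/\log n)$ labels only $o(n)$ nodes correctly. This remains true if the estimator knows the model parameters, and if it is fast only with high probability, as is the case for the samplers in~\cite{MDFL,MKLZ}. For $\alpha=1$, the gap is between $\log n$ and $n^{1-\gamma}$.

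Second, we determine how large such a gap can be. When $d\ge\log n$, every polynomial-time estimator has a polynomial-time private version with $\epsilon=O(d\log n)$ (Theorem~\ref{ThmDegree}). If the estimator makes at most $M\ge1$ mistakes even after any three nodes are isolated, then $\epsilon=O(M\log n)$ and $\delta=1/n$ also suffice (Theorem~\ref{ThmMistakes}). The general form of Theorem~\ref{ThmMain} matches the smaller of these bounds, up to an arbitrarily small power of $n$, for all polynomial scalings of $d$ and $M$. In particular, exact recovery that is stable in this sense can always be privatized with a logarithmic budget, whereas consistent recovery cannot.

Third, we prove an unconditional lower bound in terms of $d$ (Theorem~\ref{ThmThree}). It uses three communities of unequal sizes and a probability matrix $a_nB_0$, where $B_0$ is fixed, positive, and invertible.

Both lower bounds come from one tracing inequality (Proposition~\ref{PropTrace}), which stays informative when $\epsilon$ is a power of $n$. In the computational construction, each community hides inside a dense random subgraph, and a few ``guide'' nodes point to some of its members. A slow estimator can ignore these hints. A fast estimator cannot find a community that happens to receive no hints. If it nevertheless finds many communities, then the \emph{list of communities that it has found} is correlated with the edges of the guides. Each guide takes part in many communities, so the list exposes some guide.

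\subsection{Related work}

Node privacy was introduced in~\cite{Hay}, and general techniques for it were developed in~\cite{BBDS,KNRS,BCSZ}. Community estimation under the weaker notion of edge privacy is studied in~\cite{Hehir,Chen}, among others. The papers closest to ours are~\cite{MDFL}, the exponential-time estimator and lower bound of Klopp and Zadik~\cite{KZ}, and the efficient estimator of Marchis, Klopp, Loh, and Zadik~\cite{MKLZ}. The last of these allows $k$ communities when $k\log k=O(\log n)$, and asks what happens for larger $k$. The lower bounds in these papers use packings or exchanges of labels. They give $\epsilon=\Omega(\log n)$ for polynomially small error, for estimators of any running time. We know of no earlier lower bound for this problem that separates efficient from inefficient private estimators.

Our tracing argument belongs to the family of fingerprinting and score attacks~\cite{BUV,DSSUV,CWZ}. Combining tracing with a hardness assumption is the strategy of Dwork et al.~\cite{DNRRV} and Ullman~\cite{Ullman}, who use cryptographic keys as data and ciphertexts as queries. Here there are no queries to design, and the data consist of independent Bernoulli edges. Georgiev and Hopkins~\cite{GH} derive computational gaps for private sparse mean estimation by a different route, through robustness, which requires a very small failure probability. Our argument needs only a constant probability of labeling a constant fraction of the nodes.

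The planted clique problem~\cite{Jerrum,AKS} is a standard source of hardness in statistics~\cite{BR}, including non-private community detection~\cite{HWX}. The device of leaving some nodes uncovered, so that one unknown clique can be placed among many known ones, appears in~\cite{KVWX}. Our two upper bounds are included to show tightness, and use familiar ideas. The first is a form of randomized response. The second combines propose-test-release~\cite{DL} with stability tests on subsets of the data~\cite{KL,LRSS}.

\subsection{Organization}

Section~\ref{SecBackground} fixes the model and the hardness assumption. Section~\ref{SecUpper} presents the two general upper bounds. Section~\ref{SecLower} contains the tracing inequality and both lower bounds, and Section~\ref{SecDiscussion} lists open questions. All proofs are in the appendices.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $\log$ is the natural logarithm. An event holds w.h.p.\ if its probability tends to one. For a graph $G$ and a set $S$ of nodes, $G_S$ is obtained by deleting all edges that meet $S$; we say that $S$ has been \emph{isolated}. For a set $T$ of nodes, $\Gamma(T)$ is the set of nodes that are adjacent or equal to every member of $T$.


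\section{Background and problem setup}
\label{SecBackground}

\subsection{Stochastic block models}

\begin{definition}[SBM]
A block model is specified by a symmetric matrix $B\in[0,1]^{k\times k}$ and $k$ community sizes summing to $n$. Given a labeling $\theta\in[k]^n$ with these sizes, the graph $G$ contains each pair $\{i,j\}$ independently with probability $B_{\theta_i\theta_j}$. The largest expected degree is denoted by $d$.
\end{definition}

The degree parameter of~\cite{MDFL} is $n\max_{a,b}B_{ab}$. It is at least our $d$, and has the same order when the entries of $B$ are comparable.

\begin{definition}[Mistakes]
For $\sigma,\theta\in[k]^n$, let
\[
\err(\sigma,\theta)=\min_{\tau}\,\bigl|\{i\in[n]:\tau(\sigma_i)\ne\theta_i\}\bigr|,
\]
where $\tau$ ranges over the permutations of $[k]$. An estimator is \emph{consistent} if it makes $o(n)$ mistakes w.h.p.
\end{definition}

The overall misclassification error of~\cite{MDFL} equals $2\err/n$. The function $\err$ is a pseudometric, and is computable in polynomial time by bipartite matching. The \emph{classes} of $\sigma$ are the sets $\{i:\sigma_i=a\}$. Our upper bounds hold for every $\theta$. In our lower bounds $\theta$ is uniform among the labelings with the prescribed sizes, so they also hold for the worst $\theta$.

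\subsection{Differential privacy}

\begin{definition}[Node privacy]
Two graphs on $[n]$ are \emph{neighbors} if $G_{\{v\}}=G'_{\{v\}}$ for some node $v$. A randomized map $\calM$ is $(\epsilon,\delta)$-node DP if
\[
\mprob(\calM(G)\in E)\le e^{\epsilon}\,\mprob(\calM(G')\in E)+\delta
\]
for all neighbors $G,G'$ and all sets $E$ of outputs.
\end{definition}

Some of our mechanisms may return a failure symbol $\perp$. Replacing it by a fixed labeling does not affect privacy.

\subsection{Running time and planted cliques}

Estimators are given $G$, $B$, and the community sizes. To make the lower bound as broad as possible, we use a permissive notion of speed.

\begin{definition}
A randomized algorithm is \emph{efficient} for a sequence of block models if, for some constant $C$, it halts within $n^C$ steps w.h.p.\ when $\theta$ is uniform and $G$ is drawn from the model.
\end{definition}

\begin{assumption}[Planted clique]
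\label{AssPC}
There is an integer $b\ge3$ with the following property. Draw a graph on $N=K^b$ nodes with edge probability $1/2$, and turn a uniformly random set of $K$ nodes into a clique. Then every randomized polynomial-time algorithm finds a clique of size $K$ in this graph with probability $o(1)$ as $K\to\infty$.
\end{assumption}

The usual conjecture says that polynomial-time tests have vanishing advantage at detecting a planted clique of size $N^{\beta}$, for every $\beta<1/2$. It implies Assumption~\ref{AssPC} with $b=3$, because the graph without planting has no clique of size $K$ w.h.p. We need hardness only for the search problem, and only for one exponent, however small.


\section{Privatizing an arbitrary estimator}
\label{SecUpper}

We first establish the benchmarks that our lower bounds will match. Both mechanisms in this section treat a non-private estimator as a black box and, on typical inputs, leave its answer unchanged.

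\subsection{A bound in terms of the degree}

When $\epsilon$ is large enough to pay for a description of one neighborhood, the whole graph can be published. Algorithm~\ref{AlgRewire} does so.

\begin{algorithm}[h!]
\caption{Random rewiring}
\label{AlgRewire}
\begin{algorithmic}[1]
\Function{Rewire}{graph $G$ on $[n]$, integer $D\ge1$}
\State Form $S$ by including each node independently with probability $n^{-2}$, and set $\widetilde G=G_S$.
\State For each $v\in S$, draw $D$ independent uniform nodes, and join $v$ in $\widetilde G$ to those different from $v$.
\State If $\widetilde G$ has a degree above $D$, return $\perp$.
\State Otherwise, return $\widetilde G$ with probability $1-1/n$ and $\perp$ with probability $1/n$.
\EndFunction
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Appendix~\ref{AppDegree}.

\begin{theorem}
\label{ThmDegree}
Algorithm~\ref{AlgRewire} is $((D+2)\log n,0)$-node DP. If $G$ has maximum degree at most $D$, it returns $G$ with probability at least $1-2/n$. Consequently, in any block model with $d\ge\log n$, every polynomial-time estimator has a polynomial-time $(O(d\log n),0)$-node DP version whose output agrees with it w.h.p.
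\end{theorem}

\subsection{A bound in terms of the number of mistakes}

Let $\calA$ be a deterministic map from graphs to $[k]^n$, where $k\le n$. If $\calA$ is randomized, we draw its random bits once in advance. Fix an integer $M\ge1$, and consider the inequality
\begin{equation}
\label{EqnStable}
\err\bigl(\calA(G_S),\calA(G_{S'})\bigr)\le 2M.
\end{equation}
Call $G$ \emph{stable} if~\eqref{EqnStable} holds for all sets $S,S'$ of at most three nodes. Call $v$ a \emph{witness} for $G$ if it holds for all such sets that both contain $v$.

\begin{algorithm}[h!]
\caption{Stable release}
\label{AlgStable}
\begin{algorithmic}[1]
\Function{Release}{graph $G$, estimator $\calA$, integer $M\ge1$, parameter $\delta\in(0,1/2]$}
\State If $G$ is stable, set $c(G)=\calA(G)$ and $a(G)=1-\delta$.
\State Otherwise, if $G$ has a witness, let $v$ be the first one, and set $c(G)=\calA(G_{\{v\}})$ and $a(G)=\delta$.
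\State Otherwise, set $a(G)=0$.
\State With probability $1-a(G)$, return $\perp$.
\State Apply a uniformly random permutation of $[k]$ to the labels in $c(G)$.
\State Independently with probability $n^{-2}$, replace each entry by a uniform label. Return the result.
\EndFunction
\end{algorithmic}
\end{algorithm}

The next result is proved in Appendix~\ref{AppMistakes}.

\begin{theorem}
\label{ThmMistakes}
Algorithm~\ref{AlgStable} is $(12M\log n+\log(1/\delta),\delta)$-node DP. It uses $O(n^3)$ calls to $\calA$ and polynomial additional time. Suppose that some labeling $\theta^*$ satisfies
\begin{equation}
\label{EqnRobust}
\err(\calA(G_S),\theta^*)\le M\qquad\text{for all } |S|\le3.
\end{equation}
Then, with probability at least $1-\delta-1/n$, the algorithm returns $\calA(G)$ up to a permutation of the labels.
\end{theorem}

\begin{remark}
Suppose that w.h.p.\ a polynomial-time estimator labels all nodes outside $S$ correctly on input $G_S$, for all $|S|\le3$. Taking $M=3$ gives private exact recovery in polynomial time with $\epsilon=O(\log n)$, for any polynomially small $\delta$. No condition on $k$, $B$, or the community sizes is needed. A superlogarithmic lower bound at such $\delta$ must therefore use a model in which this kind of exact recovery is out of reach.
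\end{remark}


\section{Lower bounds}
\label{SecLower}

\subsection{A tracing inequality for large $\epsilon$}

Group privacy for $h$ nodes multiplies $\delta$ by a factor of at least $e^{(h-1)\epsilon}$. When $\epsilon$ is a power of $n$ and $\delta$ is polynomially small, it says nothing even for $h=2$. The inequality below changes one node at a time, and gains its strength from the many places where that node has a small influence.

Let $G$ be a random graph with independent edges. Let $H,C_1,\dots,C_m$ be fixed disjoint sets of nodes. For $u\in H$ and $j\in[m]$, let $P_{uj}$ be the law of the edges between $u$ and $C_j$. Let $Q_{uj}$ be another law for these edges, satisfying
\begin{equation}
\label{EqnRatio}
\frac{dQ_{uj}}{dP_{uj}}\le\frac1{1-\pi}
\end{equation}
for a number $\pi\in(0,1/2]$. We write $\E_j$ for expectation when $P_{uj}$ is replaced by $Q_{uj}$ for all $u\in H$ and this one value of $j$. The following result is proved in Appendix~\ref{AppTrace}.

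\begin{proposition}
\label{PropTrace}
Let $\calM$ be $(\epsilon,\delta)$-node DP, and let $Y_1,\dots,Y_m\in[0,1]$ be functions of $\calM(G)$. Put $s=|H|\pi$. For every $\lambda\in(0,1]$,
\begin{equation}
\label{EqnTrace}
\frac1m\sum_{j=1}^m\bigl(\E Y_j-\E_jY_j\bigr)\le s\left(3\lambda4^{s}+e^{\epsilon-\lambda^2m\pi}+\delta+\sqrt{\frac{4^s}{m\pi}}\right).
\end{equation}
\end{proposition}

In our applications, $Y_j$ records success on $C_j$, and $Q_{uj}$ erases the evidence that $u$ provides about $C_j$. The quantity $m\pi$ is comparable to the degree of a node in $H$, and $s$ measures the total evidence about one set. If $\epsilon$ is much smaller than $m\pi/(s4^s)^2$ and $\delta$ is much smaller than $1/s$, then on average the estimator performs almost as well on $C_j$ without the evidence as with it.

\subsection{Three communities of unequal sizes}

Our first application needs no hardness assumption. Let
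\[
B_0=\begin{pmatrix}1&1&2\\1&1&1\\2&1&1\end{pmatrix},
\]
which has determinant $-1$. The first two communities differ only in how they connect to the third. The proof of the next theorem is in Appendix~\ref{AppThree}.

\begin{theorem}
\label{ThmThree}
Let $a_n\to0$ with $na_n/\log n\to\infty$, and let $\omega_n\to\infty$ with $\omega_n\le na_n$. There are community sizes $(m,m,h)$, with $h=o(n)$, for which the block model with $B=a_nB_0$ has the following properties.
\begin{enumerate}
\item[(a)] All expected degrees are of order $na_n$, and a polynomial-time non-private estimator is consistent.
\item[(b)] Every $(\epsilon,\delta)$-node DP estimator $\calM$ with $\epsilon\le na_n/\omega_n$ and $\delta\le1/\omega_n$ satisfies
\[
\mprob\bigl(\err(\calM(G),\theta)\le n/25\bigr)\le1/4
\]
for all large $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
This model meets Definition~1 and Assumption~1 of~\cite{MDFL}, apart from the equality of community sizes. Since $\omega_n$ may grow arbitrarily slowly, the bound is within a factor $O(\omega_n\log n)$ of Theorem~\ref{ThmDegree}.
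\end{remark}

\subsection{Polynomial-time estimators}

In Theorem~\ref{ThmThree}, the small community is the only source of information. We now build a model in which a small set of nodes is statistically unnecessary but computationally indispensable.

\begin{definition}[Guided block model]
\label{DefGuided}
Let $b\ge3$ and $m,r\ge1$ be integers, and let $K$ be a large power of two. Set
\[
N=K^b,\qquad s=64(b+2)\log_2K,\qquad p=s/K^2.
\]
Every community has $K$ nodes, and the communities are grouped as follows.
\begin{itemize}
\item A \emph{district} consists of $N$ \emph{target} communities, numbered $1,\dots,N$, and $N/K-1$ \emph{background} communities.
\item A \emph{region} consists of $m$ districts and $N$ \emph{guide} communities, numbered $1,\dots,N$.
\item There are $r$ regions. Their union is denoted by $\calW$, and $W=|\calW|$. The remaining $n-W$ nodes, if any, form \emph{filler} communities.
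\end{itemize}
Two nodes in the same target, guide, or filler community are adjacent with probability $1$. Any other pair in the same district has probability $1/2$. A node in guide community $i$ and a node in a target numbered $i$ of the same region are adjacent with probability $p$. All other pairs have probability $0$.
\end{definition}

A typical target receives about $s$ edges from its guides, and their endpoints determine it. With probability $(1-p)^{K^2}=K^{-O(1)}$, it receives none. Such a target, together with the background of its district, is an instance of the planted clique problem. We take $m$ to be a large power of $K$, so that every guide community has many targets of both kinds.

We can now state our main theorem, which is proved in Appendix~\ref{AppMain}. The case $\mu=1$, in which $W=n$, is the statement about consistency from the introduction.

\begin{theorem}
\label{ThmMain}
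Suppose Assumption~\ref{AssPC} holds. Fix $\alpha,\mu\in(0,1]$ and $0<\gamma<\min\{\alpha,\mu\}$. There is a sequence of guided block models, with $n\to\infty$ and $k\ge n^{1-\gamma}$ equal-sized communities, such that
\[
d\le n^\alpha,\qquad n^{\mu-\gamma}\le W\le2n^{\mu},\qquad W=n\ \text{ if }\ \mu=1,
\]
and the following statements hold.
\begin{enumerate}
\item[(a)] \emph{Fast estimation.} A polynomial-time estimator $\calA$ satisfies $\max_{|S|\le3}\err(\calA(G_S),\theta)=o(W)$ w.h.p.
\item[(b)] \emph{Private estimation.} A $(26\log n,0)$-node DP estimator makes $o(W)$ mistakes w.h.p. So does a $(37\log n,1/n)$-node DP estimator with running time $n^{O(\log n)}$.
\item[(c)] \emph{Fast private estimation.} Every efficient $(\epsilon,\delta)$-node DP estimator with
\[
\epsilon\le n^{\min\{\alpha,\mu\}-\gamma}\qquad\text{and}\qquad\delta=o(1/\log n)
\]
makes at least $(1-o(1))W$ mistakes w.h.p.
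\end{enumerate}
Only part (c) uses the hardness assumption.
\end{theorem}

\begin{remark}[The exponent is exact]
Consider all block models with $d\le n^\alpha$ that have a polynomial-time estimator satisfying~\eqref{EqnRobust} w.h.p., with $\theta^*=\theta$ and $1\le M\le n^\mu$. By Theorems~\ref{ThmDegree} and~\ref{ThmMistakes}, each has a polynomial-time private estimator that makes at most $M$ mistakes w.h.p., with $\epsilon=O(n^{\min\{\alpha,\mu\}}\log n)$ and $\delta=1/n$. Under Assumption~\ref{AssPC}, Theorem~\ref{ThmMain} shows that no smaller exponent suffices for $O(M)$ mistakes. This holds even among models where a logarithmic budget is statistically sufficient.
\end{remark}

\begin{remark}[Positive and invertible matrices]
The matrices in~\cite{MDFL} have positive entries and are invertible. To arrange this, put $\tau=n^{-4}$ and replace $B$ by $(1-3\tau)B+\tau\mathbf1\mathbf1^T+\tau'I_k$. At least one $\tau'\in\{0,\tau/k,2\tau/k,\dots,\tau\}$ gives an invertible matrix, and it can be found in polynomial time. The law of $G$ changes by $o(1)$ in total variation, so (a)--(c) persist. In either version, the background communities of a district cannot be told apart. They contain at most $W/K$ nodes in total, and the estimators in (b) label all other nodes correctly w.h.p.
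\end{remark}

\begin{remark}[Deleting a node]
The proof of Proposition~\ref{PropTrace} compares $G$ only with graphs $G_{\{u\}}$. Both lower bounds therefore hold for the weaker notion of privacy that protects only against deleting all the edges at one node.
\end{remark}


\section{Discussion}
\label{SecDiscussion}

Budgets that grow almost linearly with the degree, like those in~\cite{MDFL}, are unavoidable over the class of all block models. With unequal communities, the reason can be statistical. With many equal communities it can be purely computational, under the planted clique conjecture. Our results leave the positive results of~\cite{KZ,MKLZ} intact, and give no new lower bound for a fixed number of equal-sized communities.

The most natural next question is how many communities a computational gap requires. Our argument uses many independent hard instances per guide, and with equal sizes this forces $k$ above $\sqrt n$. We do not know whether a polynomial gap for approximate privacy exists with far fewer communities. We also do not know whether one exists in the homogeneous model, where no community can play the role of a guide.

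Pure privacy raises a separate question. Theorem~\ref{ThmMistakes} relies on $\delta>0$, so it leaves open a computational gap for exact recovery when $\delta=0$.

Finally, our upper and lower bounds match in the worst case over models. It would be useful to have a formula for the optimal budget in a given unbalanced model. Proposition~\ref{PropTrace} suggests that the relevant quantity is the number of borderline labels that a single node can influence.


\appendix

\section{Auxiliary results}
\label{AppAux}

We use the standard bounds for a sum $X$ of independent Bernoulli variables~\cite{MU}. For $0<x\le1$, we have $\mprob(X\le(1-x)\E X)\le e^{-x^2\E X/2}$ and $\mprob(X\ge(1+x)\E X)\le e^{-x^2\E X/3}$. For $y\ge6\E X$, we have $\mprob(X\ge y)\le2^{-y}$. If there are $K$ summands, then $\mprob(X\ge\E X+xK)\le e^{-2x^2K}$.

\begin{lemma}[Exponential mechanism~\cite{MT}]
\label{LemEM}
Suppose that $|f_G(z)-f_{G'}(z)|\le1$ for all neighbors $G,G'$ and all $z$ in a finite set. Sampling $z$ with probability proportional to $e^{-\epsilon f_G(z)/2}$ is $(\epsilon,0)$-node DP.
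\end{lemma}

\begin{lemma}
\label{LemCliques}
Consider a graph with independent edges on $n=K^{O(1)}$ nodes. Suppose that certain disjoint sets of size $K$, called planted sets, are cliques, and that every other pair has probability at most $1/2$. Then w.h.p.:
\begin{enumerate}
\item[(i)] every node outside a planted set $C$ has fewer than $0.6K$ neighbors in $C$;
\item[(ii)] every clique with at least $2K/3$ nodes is contained in a planted set.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) fails with probability at most $n^2e^{-K/50}$. Let $q=\lceil2K/3\rceil$. If a set of $q$ nodes meets every planted set in fewer than $0.6K$ nodes, then at least $q(q-0.6K)/2\ge qK/30$ of its pairs have probability at most $1/2$. The probability that some such set is a clique is at most $(n2^{-K/30})^q=o(1)$. Thus w.h.p.\ every clique with at least $q$ nodes contains at least $0.6K$ nodes of some planted set. By (i), it is then contained in that set.
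\end{proof}


\section{Proofs for Section~\ref{SecUpper}}

\subsection{Proof of Theorem~\ref{ThmDegree}}
\label{AppDegree}

Let $G$ and $G'$ differ only at $w$, and fix a graph $F$ of maximum degree at most $D$. The probability $x=\mprob(\widetilde G=F\mid w\in S)$ is the same for both inputs.

For either input, take any outcome of the random choices at the other nodes that gives $\widetilde G=F$ when $w\notin S$. The same outcome gives $\widetilde G=F$ when $w\in S$, provided that $w$ draws exactly its neighborhood in $F$. This has probability at least $n^{-D}$, since surplus draws may equal $w$. Hence $\mprob(\widetilde G=F\mid w\notin S)\le n^Dx$, and for both inputs
\[
n^{-2}x\le\mprob(\widetilde G=F)\le n^Dx.
\]
The probability of $\perp$ always lies in $[1/n,1]$. So the probability of each output changes by a factor of at most $n^{D+2}$.

The set $S$ is empty with probability at least $1-1/n$, which gives the second claim. If $d\ge\log n$ and $D=\lceil6d\rceil$, the maximum degree exceeds $D$ with probability at most $n2^{-D}=o(1)$. Applying the estimator to the released graph proves the last claim.

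\subsection{Proof of Theorem~\ref{ThmMistakes}}
\label{AppMistakes}

Let $G$ and $G'$ differ only at $w$. Then $G_S=G'_S$ whenever $w\in S$. In particular, if $G$ is stable, then $w$ is a witness for $G'$. We bound the probabilities under $G$ by those under $G'$.

If $a(G')=0$, then $G$ is not stable, so $a(G)\le\delta$. The two output laws are then within $\delta$ in total variation. The same is true if $a(G)=0$, by symmetry.

Otherwise both $a(G)$ and $a(G')$ lie in $[\delta,1-\delta]$. Let $v$ and $v'$ be the selected witnesses, taking any node for a stable graph, and let $S=\{v,v',w\}$. Both $c(G)$ and $c(G')$ are within $2M$ of $\calA(G_S)=\calA(G'_S)$. Hence, after a permutation of the labels, they differ in at most $4M$ entries. In the last step of the algorithm, each entry takes each value with probability at least $1/(kn^2)\ge n^{-3}$. The probability of any labeling therefore changes by a factor of at most $n^{12M}/\delta$. That of $\perp$ changes by a factor of at most $1/\delta$. This proves privacy.

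Under~\eqref{EqnRobust}, the triangle inequality shows that $G$ is stable. The algorithm then returns $\perp$ with probability $\delta$, and replaces some entry with probability at most $1/n$.


\section{Proofs for Section~\ref{SecLower}}

\subsection{Proof of Proposition~\ref{PropTrace}}
\label{AppTrace}

Identify $H$ with $[h]$, and put $\Lambda=4^s$ and $\Delta=m\pi$. Let $\ell_{uj}$ be the likelihood ratio $dQ_{uj}/dP_{uj}$ evaluated at $G$. These variables are independent and have mean one. By~\eqref{EqnRatio}, we have $\ell_{uj}-1\le\pi\ell_{uj}$, so
\begin{equation}
\label{EqnMoments}
\E(1-\ell_{uj})_+=\E(\ell_{uj}-1)_+\le\pi,\qquad \E(1-\ell_{uj})^2\le\frac1{1-\pi}-1\le2\pi.
\end{equation}
Let $\Pi_{uj}=\prod_{v\le u}\ell_{vj}$, with $\Pi_{0j}=1$. Since $(1-\pi)^{-1}\le4^\pi$ for $\pi\le1/2$, we have $0\le\Pi_{uj}\le\Lambda$.

For an output $z$, define the tracing statistic of node $u$ by
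\[
T_u(z,G)=\sum_{j=1}^mY_j(z)\,\Pi_{u-1,j}\,(1-\ell_{uj}),
\]
and write $T_u=T_u(\calM(G),G)$. The sum over $u$ telescopes, and $\E[Y_j\Pi_{hj}]=\E_jY_j$. Hence
\begin{equation}
\label{EqnTelescope}
\sum_{u=1}^h\E T_u=\sum_{j=1}^m\bigl(\E Y_j-\E_jY_j\bigr).
\end{equation}

\paragraph{The statistic when $u$ is isolated.}
Let $T_u'=T_u(\calM(G_{\{u\}}),G)$. Condition on $G_{\{u\}}$ and on the output of $\calM$. Then $T_u'/\Lambda=\sum_jw_j(1-\ell_{uj})$ with fixed weights $w_j\in[0,1]$, and the variables $\ell_{uj}$ keep their original joint law. Using $e^x\le1+x+x^2$ for $x\le1$, together with~\eqref{EqnMoments}, we obtain $\E e^{\lambda T'_u/\Lambda}\le e^{2\lambda^2\Delta}$. With $x_0=3\lambda\Lambda\Delta$, Markov's inequality gives
\[
\mprob(T_u'>x_0)\le e^{-\lambda^2\Delta}.
\]

\paragraph{Applying privacy.}
For each fixed $G$, apply the privacy inequality to the neighbors $G$ and $G_{\{u\}}$ and the set $\{z:T_u(z,G)>x_0\}$. Averaging over $G$ yields
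\begin{equation}
\label{EqnTail}
\mprob(T_u>x_0)\le e^{\epsilon-\lambda^2\Delta}+\delta.
\end{equation}

\paragraph{From the tail to the mean.}
We always have $T_u\le R_u$, where $R_u=\sum_j\Pi_{u-1,j}(1-\ell_{uj})_+$. The summands of $R_u$ are independent. Since $\E\Pi_{u-1,j}^2\le\Lambda$ and $(1-\ell_{uj})_+\le1$, inequality~\eqref{EqnMoments} gives $\E R_u\le\Delta$ and $\Var R_u\le\Lambda\Delta$. Therefore
\[
\E T_u\le x_0+\E\bigl[R_u\mathbf1\{T_u>x_0\}\bigr]\le x_0+\Delta\,\mprob(T_u>x_0)+\sqrt{\Lambda\Delta}.
\]
Substitute~\eqref{EqnTail}, sum over $u$, and divide by $m$. Since $h\Delta/m=s$, identity~\eqref{EqnTelescope} gives~\eqref{EqnTrace}.

\subsection{Proof of Theorem~\ref{ThmThree}}
\label{AppThree}

Write $a=a_n$ and $\omega=\omega_n$. Let $h$ be the largest integer such that $n-h$ is even and $s:=2ah\le\frac1{10}\log\omega$. Put $m=(n-h)/2$. Then $s\to\infty$, and $h\le n\log\omega/(20\omega)=o(n)$. Denote the communities by $V_1,V_2,V_3$.

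\paragraph{Part (a).}
The expected degrees are $(3/2+o(1))na$ in $V_3$ and $(1+o(1))na$ elsewhere. Since $na/\log n\to\infty$, thresholding the degrees at $5na/4$ identifies $V_3$ w.h.p. The number of neighbors in $V_3$ is binomial, with mean $s$ for a node of $V_1$ and $s/2$ for a node of $V_2$. By Chebyshev's inequality, thresholding it at $3s/4$ errs with probability at most $16/s$ at each node. Markov's inequality gives consistency.

\paragraph{Part (b).}
Fix $\theta$. Take $H=V_3$, and let the sets $C_j$ be the singletons $\{j\}$ with $j\in V_1$. Then $P_{uj}$ is Bernoulli with mean $2a$. Let $Q_{uj}$ be Bernoulli with mean $a$, so that~\eqref{EqnRatio} holds with $\pi=2a$. Let $Y_j$ indicate that the output class containing $j$ has at most $m/10$ nodes of $V_2$.

Apply Proposition~\ref{PropTrace} with $\lambda=\omega^{-1/4}$. For large $n$, we have $4^s\le\omega^{1/7}$ and $m\pi\ge na/2\ge\omega/2$, and
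\[
\epsilon-\lambda^2m\pi\le na\left(\frac1\omega-\frac1{2\sqrt\omega}\right)\le1-\frac{\sqrt\omega}2.
\]
Thus the right side of~\eqref{EqnTrace} is $o(1)$, uniformly in $\theta$.

Now let $\theta$ be uniform, and let $j$ be uniform in $V_1$. Under $\E_j$, node $j$ has the edge probabilities of a node in $V_2$. The law of the graph then depends only on the triple $(V_1\setminus\{j\},V_2',V_3)$, where $V_2'=V_2\cup\{j\}$. Given this triple and the output, $j$ is uniform in $V_2'$. If $Y_j=1$, then $j$ lies in a class with at most $m/10+1$ nodes of $V_2'$, and at most two of the three classes have this property. So the average of $\E_jY_j$ is at most $2(m/10+1)/(m+1)=1/5+o(1)$.

On the other hand, $\err(\calM(G),\theta)\le m/10$ implies $\sum_jY_j\ge0.9m$. Hence this event has probability at most $2/9+o(1)$. Finally, $n/25\le m/10$ for large $n$.

\subsection{Proof of Theorem~\ref{ThmMain}}
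\label{AppMain}

\subsubsection{Choice of parameters}

Take $b$ from Assumption~\ref{AssPC}. Put $c=128(b+2)$, so that $4^s=K^c$. Let $\kappa=\min\{\alpha,\mu\}$, and fix an integer $L$ with $\gamma L\ge2c+b+7$. Let $K\to\infty$ through powers of two, and set
\[
m=K^{\lceil\kappa L\rceil-b-2},\qquad r=K^{\lfloor\mu L\rfloor-\lceil\kappa L\rceil+1},\qquad n=K^{L-\lfloor\mu L\rfloor}\,W.
\]
All three exponents are nonnegative integers. A district has $NK+N-K\le2NK$ nodes, and a region has
\[
NK+m(NK+N-K)=(1+o(1))K^{\lceil\kappa L\rceil-1}
\]
nodes. Hence $W=(1+o(1))K^{\lfloor\mu L\rfloor}$ and $n=(1+o(1))K^L$. This gives the stated bounds on $W$ and on $k=n/K$ for large $K$. No degree exceeds the size of a region, and $\lceil\kappa L\rceil-1<\kappa L$, so $d\le n^\alpha$. The choice of $L$ also gives
\begin{equation}
\label{EqnM}
mK^{-2c-4}\ge K^{(\kappa-\gamma)L+1}\ge n^{\kappa-\gamma}\ge1.
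\end{equation}
There are at most $W/K$ background nodes and at most $W/m$ guide nodes. The targets therefore cover $(1-o(1))W$ nodes.

\subsubsection{Proof of part (a)}

Call a node \emph{heavy} if its degree exceeds $3NK$, and \emph{light} otherwise. The estimator computes the connected components of the graph induced on the heavy nodes, and those of the graph induced on the light nodes. It then lists:
\begin{itemize}
\item every such component with exactly $K$ nodes;
\item for each heavy component $H$ and light component $U$, the set $\Gamma(T)\cap U$, where $T$ is the set of nodes of $U$ with a neighbor in $H$, provided that $T\ne\emptyset$ and $|\Gamma(T)\cap U|=K$.
\end{itemize}
It gives distinct labels to the members of a maximal disjoint subfamily of the list, and labels the remaining nodes arbitrarily.

A node that is not a guide has degree at most $2NK+K$, so it is light. A guide has a binomial number of neighbors in targets, with mean $ms/K\ge K^{2c+3}$. Thus w.h.p.\ every guide has degree above $3NK+3$. Also w.h.p.\ every district is connected, since two of its nodes have no common neighbor in it with probability at most $(3/4)^{NK-2}$.

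Divide each guide community into four fixed quarters. Consider a target $C$ and a quarter of its guide community, and let $T_0$ be the set of nodes of $C$ with a neighbor in that quarter. Put $t=s/64=(b+2)\log_2K$. The size of $T_0$ is binomial with mean
\[
K\bigl(1-(1-p)^{K/4}\bigr)\ge K^2p/8=8t,
\]
so $|T_0|<t$ with probability at most $e^{-t}\le1/K$. Given $T_0$ with $|T_0|\ge t$, the probability that some node of the district outside $C$ is adjacent to all of $T_0$ is at most $2NK2^{-t}=2/K$. Call $C$ \emph{good} if neither failure occurs for any of the four quarters. Each target is good with probability at least $1-12/K$. By Markov's inequality, w.h.p.\ at most $W/\sqrt K$ nodes lie in targets that are not good.

Assume these events, and run the estimator on $G_S$ with $|S|\le3$. The heavy components are the guide communities with $S$ removed. Every listed set lies within one district, guide community, or filler community. Every guide or filler community that avoids $S$ is listed.

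A district that avoids $S$ is a light component. Within it, each nonempty $T$ is contained in a single target $C$, and $\Gamma(T)\supseteq C$. So every set listed in this district is a target. Moreover, every good target in it is listed, because one quarter of its guide community avoids $S$. These targets meet no other listed set, so they are retained. It follows that
\[
\err(\calA(G_S),\theta)\le\frac W{\sqrt K}+\frac WK+6NK\le\frac{2W}{\sqrt K}
\]
for large $K$, where we used $W\ge mNK$.

\subsubsection{Proof of part (b)}

Let $\calF^*$ be the family of all target, guide, and filler communities, and let $R=|\calF^*|\le k-1$. Let $\theta^*$ give distinct labels to these communities and one further label to all background nodes. Then $\err(\theta^*,\theta)\le W/K$, so it suffices to recover $\calF^*$. Lemma~\ref{LemCliques} applies with planted sets $\calF^*$, and we assume its conclusions.

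\paragraph{Pure privacy.}
For a set $F$ of $K$ nodes, let $g_G(F)$ be $K$ minus the size of the largest clique inside $F$. For a family $\calF$ of $R$ disjoint sets of size $K$, let $f_G(\calF)=\sum_{F\in\calF}g_G(F)$. Rewiring one node changes at most one summand, by at most one. We sample $\calF$ with probability proportional to $n^{-13f_G(\calF)}$. By Lemma~\ref{LemEM}, this is $(26\log n,0)$-node DP.

Suppose that $f_G(\calF)=y$. If $F\in\calF$ has $g_G(F)\le K/3$, then by Lemma~\ref{LemCliques}(ii) some $C(F)\in\calF^*$ satisfies $|F\setminus C(F)|\le g_G(F)$. Disjoint sets $F$ give different communities $C(F)$. Extend this map to a bijection from $\calF$ to $\calF^*$. For the remaining sets, $|F\setminus C(F)|\le K\le3g_G(F)$. Thus
\[
\sum_{F\in\calF}|F\,\triangle\,C(F)|\le6y.
\]
In other words, $\calF$ arises from $\calF^*$ by at most $6y$ insertions or deletions of a node in a set. There are at most $(nR+1)^{6y}\le n^{12y}$ such families, and $y=0$ forces $\calF=\calF^*$. Since $f_G(\calF^*)=0$, the mechanism fails to return $\calF^*$ with probability at most $\sum_{y\ge1}n^{-y}=o(1)$.

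\paragraph{Quasi-polynomial time.}
Let $t=\lceil3\log_2n\rceil$. The estimator $\calA'$ enumerates all cliques $T$ of size $t$, and collects the distinct sets $\Gamma(T)$ that are cliques with at least $2K/3$ nodes. If these sets are disjoint and fewer than $k$ in number, it gives them distinct labels and gives all other nodes one further label. Otherwise it returns a constant labeling. This takes time $n^{O(\log n)}$.

Fix four disjoint subsets of size $t$ in each $C\in\calF^*$. Except with probability $4n^22^{-t}=o(1)$, each of these subsets $T$ has $\Gamma(T)=C$. Now consider $G_S$ with $|S|\le3$. One of the four subsets avoids $S$, so $C\setminus S$ is collected. Conversely, by Lemma~\ref{LemCliques}(ii), any collected set satisfies $T\subseteq\Gamma(T)\subseteq C\setminus S$ for some $C\in\calF^*$. Since $C\setminus S$ is a clique, it equals $C\setminus S$.

Thus $\calA'(G)$ equals $\theta^*$ up to relabeling, and~\eqref{EqnRobust} holds with $M=3$. Theorem~\ref{ThmMistakes} with $\delta=1/n$ completes the proof.

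\subsubsection{Proof of part (c)}

Let $\calM$ be as in the statement, and fix a rational $\eta\in(0,1)$. For a target $C$, let $Y_C$ indicate that some class $F$ of the output satisfies
\[
|F\cap C|\ge\eta K\qquad\text{and}\qquad|F\cap\calW|\le K/\eta.
\]
Write $\E_C$ for expectation when $\theta$ is uniform and all edges between $C$ and its guide community are absent. Permuting regions, districts, and target numbers preserves the model and can take any target to any other. Hence $\E Y_C$, $\E_CY_C$, and the marginal law of $G$ under $\E_C$ do not depend on $C$.

We use two lemmas, proved below. The first uses privacy, and the second uses efficiency.

\begin{lemma}
\label{LemHints}
$\E Y_C\le\E_CY_C+o(1)$.
\end{lemma}

\begin{lemma}
\label{LemReduction}
Under Assumption~\ref{AssPC}, $\E_CY_C=o(1)$.
\end{lemma}

Together they give $\E Y_C=o(1)$. Take a permutation that attains $\err(\calM(G),\theta)$. It matches the targets $C$ with distinct classes $F_C$. If $Y_C=0$, then either $|F_C\cap C|<\eta K$ or $|F_C\cap\calW|>K/\eta$. The second case occurs for at most $\eta W/K$ targets. So the number $Z$ of correctly labeled nodes in targets satisfies
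\[
Z\le K\sum_CY_C+2\eta W.
\]
It follows that $\limsup\E Z/W\le2\eta$. Since $\eta$ is arbitrary, $\E Z=o(W)$. The targets cover $(1-o(1))W$ nodes, so Markov's inequality proves (c).

\subsubsection{Proof of Lemma~\ref{LemHints}}

Fix $\theta$, a guide community $H$, and its targets $C_1,\dots,C_m$. Let $Q_{uj}$ be the point mass on having no edges. Its likelihood ratio is at most $(1-p)^{-K}\le(1-Kp)^{-1}$. So~\eqref{EqnRatio} holds with $\pi=Kp$, which is at most $1/2$ for large $K$. Then $|H|\pi=s$ and $m\pi\ge m/K$.

Apply Proposition~\ref{PropTrace} with $Y_j=Y_{C_j}$ and $\lambda=K^{-c-1}$. By~\eqref{EqnM}, we have $\epsilon\le mK^{-2c-4}$, and
\[
\lambda4^s=\frac1K,\qquad
\epsilon-\lambda^2m\pi\le(1-K)\,mK^{-2c-4}\le1-K,\qquad
\frac{4^s}{m\pi}\le\frac1{K^2}.
\]
The right side of~\eqref{EqnTrace} is therefore at most $s(4/K+e^{1-K}+\delta)$. This is $o(1)$, because $s=O(\log K)$ and $\delta=o(1/\log n)$. Averaging over $\theta$ proves the lemma.

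\subsubsection{Proof of Lemma~\ref{LemReduction}}

We turn $\calM$ into a polynomial-time algorithm that finds a planted clique with probability at least $\E_CY_C-o(1)$. Let $G_0$ be an instance from Assumption~\ref{AssPC}, with node set $V_0$ of size $N$ and unknown planted clique $C$.

\paragraph{Embedding the instance.}
Use $V_0$ as the union of one target and all $N-K$ background nodes of its district. Create every other community explicitly. Keep the edges of $G_0$ inside $V_0$. Join each node of $V_0$ to each node of the district outside $V_0$ with probability $1/2$, and to no node outside the district. Draw all remaining edges as in Definition~\ref{DefGuided}. Finally, assign the names $1,\dots,n$ to the nodes uniformly at random.

None of these steps requires knowing $C$, and they take time polynomial in $K$. For the analysis, divide $V_0\setminus C$ uniformly into background communities. The resulting pair $(\theta,G)$ has exactly the law underlying $\E_C$.

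\paragraph{Running the estimator.}
We check that $\calM$ is fast on this input. For fixed $\theta$, consider the average of the $m$ modified laws in the proof of Lemma~\ref{LemHints}. In the notation of Appendix~\ref{AppTrace}, its density with respect to the model is $m^{-1}\sum_j\Pi_{hj}$. The summands are independent, have mean one, and lie in $[0,4^s]$. Its total variation distance from the model is therefore at most $\sqrt{4^s/m}=o(1)$.

After averaging over $\theta$, all $m$ modified laws give the same marginal law of $G$. So the embedded graph is within $o(1)$ of the model in total variation. We may thus stop $\calM$ after polynomially many steps, losing only $o(1)$ in probability.

\paragraph{Extracting the clique.}
In this step, all neighborhoods are taken in $G_0$. Let $t=3\log_2N$. For each output class $F$ with $|F\cap V_0|\ge t$, repeat the following $\lceil K(2/\eta^2)^t\rceil$ times. Draw a uniform subset $T\subseteq F\cap V_0$ of size $t$. Form the set of nodes with at least $0.9K$ neighbors in $\Gamma(T)$, and return it if it is a clique of size $K$. Since $\eta$ is fixed, the total time is polynomial in $K$.

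W.h.p., no $t$ nodes of $C$ have $t$ common neighbors outside $C$, since the probability of this is at most $N^{2t}2^{-t^2}=N^{-t}$. Also, Lemma~\ref{LemCliques}(i) holds for $G_0$ w.h.p. On these events, \emph{every} $T\subseteq C$ of size $t$ succeeds. Indeed, $\Gamma(T)$ consists of $C$ and fewer than $t$ other nodes. A node of $C$ has at least $K-1$ neighbors in $\Gamma(T)$, and any other node has fewer than $0.6K+t<0.9K$.

Suppose that $Y_C=1$, with $F$ a class that certifies it. Then $|F\cap V_0|\le K/\eta$ and $|F\cap C|\ge\eta K$. For large $K$, each draw from $F\cap V_0$ lies in $C$ with probability at least
\[
\left(\frac{\eta K-t}{K/\eta}\right)^t\ge\left(\frac{\eta^2}{2}\right)^t.
\]
All the draws fail with probability at most $e^{-K}$. The algorithm therefore finds a clique of size $K$ with probability at least $\E_CY_C-o(1)$. By Assumption~\ref{AssPC}, $\E_CY_C=o(1)$.


\end{document}
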